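# Mergeons, exactly! The optimal merge distortion at every diverging degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the cluster tree of a graphon can be recovered from one sampled graph. For a generic piecewise smooth graphon and a dense graph on $n$ vertices, the least achievable merge distortion is $(\sigma+o(1))\sqrt{6\log n/n}$, where $\sigma$ is the Lipschitz constant of the graphon's height function in the Fisher metric. When degrees are of order $d\gg\log n$, it is $(\sigma+o(1))\sqrt{(8\log n-2\log d)/d}$. At logarithmic degree and below the distortion need not vanish, and we find its limit without assuming smoothness. The lower bounds hold for methods that know the graphon. They are matched by polynomial-time algorithms that do not.

## 1 Introduction

A statistical theory of clustering must say what the correct clustering is, and how close to it one can get. For graphs, Eldridge, Belkin and Wang [1] answered the first question. They attached a cluster tree to every graphon, encoded it in the *mergeon*, and measured error by *merge distortion*. They also gave a consistent method for dense graphs sampled from piecewise Lipschitz graphons, based on estimating all edge probabilities to within $O((\log n/n)^{1/6})$.

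This paper answers the second question, in two parts. First, for a generic piecewise smooth graphon we find the optimal distortion, including its leading constant, whenever the degrees grow faster than $\log n$. In dense graphs its order is $(\log n/n)^{1/2}$. Second, when degrees are logarithmic or smaller, we find the limiting distortion for every graphon whose rows form a totally bounded set. The same formula says how much is gained by discarding a few vertices. In both parts the answer is specific to the individual graphon. Neither knowledge of the graphon nor unlimited computation improves it to first order.

**Related work.** Merge distortion was introduced for densities in [2]. The method of [1] adapts neighborhood smoothing [3]; see [4] for recent edgewise inference with that estimator, and [5] for another approach to network hierarchies. Graphon estimation in mean square has known minimax rates [6], and there is evidence of a computational gap [7]. Mean square error does not control merge distortion. We know of no published lower bound or sharp rate for merge distortion in the graphon model.

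**The blockmodel setting.** The closest sharp results concern finitely many communities. Abbe and Sandon [8, 9] found the exact recovery threshold in terms of the Chernoff–Hellinger divergence. Dreveton et al. [10] found it at each depth of a hierarchical blockmodel, and Zhang and Zhou [11] found the misclassification exponent. With a continuum of types, exact recovery is generally impossible, and the problem is to find the best tree despite the errors.

We borrow edge splitting and degree profiles from [8, 9], and weak regularity from [12]. The relation between regular partitions and the geometry of rows goes back to [13], and our use of sign vectors to compare rows is the device of [14]. Refining a rough embedding by a likelihood step is classical; [15] does so for networks with a known link function.

**Miscellany.** Proofs are in the appendix. The graphon is fixed as $n\to\infty$, and the constants $c,C>0$ may depend on it. "With high probability" (whp) means with probability tending to one. We write $\|\cdot\|$ for the $L^1$ norm, so for a vector $\|v\|$ is the *average* of the $|v_j|$; their sum is $|v|_1$. For a matrix $E$, $E_i$ is its $i$th row and $E(U,V)$ is the sum of its entries on $U\times V$. For a symmetric matrix $U$, we let $U^*_{ij}$ be the maximum, over walks of positive length from $i$ to $j$, of the least entry on the walk.

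## 2 The graphon model and its cluster tree

A graphon is a symmetric measurable $W:[0,1]^2\to[0,1]$. We exclude the trivial case $W=0$. Draw $x_1,\dots,x_n$ independently and uniformly, and put $P_{ij}=W(x_i,x_j)$ for $i\ne j$ and $P_{ii}=0$. Join each pair independently with probability $\rho P_{ij}$, where $\rho=\rho_n\in(0,1]$. Only the adjacency matrix $A$ is observed. We always assume
$$d:=n\rho\to\infty .$$
The model of [1] is $\rho=1$. The *row* of a point is $W_x=W(x,\cdot)$, and its *height* is $h(x)=\operatorname{ess\,sup}_yW(x,y)$.

**Clusters and mergeons.** We recall the definitions of [1]. A set of positive measure is *disconnected at level $\lambda$* if it splits into two parts of positive measure between which $W<\lambda$ almost everywhere. The *clusters* at level $\lambda$ are the maximal sets, modulo null sets, that are connected at every level below $\lambda$. They are disjoint and countable in number, and they are nested as $\lambda$ varies. A *mergeon* is a graphon $M$ such that $\{M\ge\lambda\}$ is, up to a null set, the union of the squares of the clusters at level $\lambda$. Put $M_{ij}=M(x_i,x_j)$ for $i\ne j$, and $M_{ii}=h(x_i)$.

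**Merge distortion.** For a hierarchical clustering $\mathcal C$ of $[n]$, let $\mathcal C(i,j)$ be the smallest cluster containing $i$ and $j$.

**Definition 1 (Distortion).** The distortion of $\mathcal C$ on $S\subset[n]$ is
$$\max\{M_{ij}-M_{il}:\ i,j,l\in S,\ i\ne j,\ l\in\mathcal C(i,j)\}.$$
Let $\operatorname{dist}_k(\mathcal C)$ be its minimum over sets $S$ that omit fewer than $k$ vertices, and let $\operatorname{dist}=\operatorname{dist}_1$.

Since $M_{uv}\ge\min(M_{iu},M_{iv})$, the quantity $\operatorname{dist}$ is exactly the merge distortion of [1].

## 3 The optimal merge distortion

**Degrees above $\log n$.** Suppose that $W$ is smooth on the products of finitely many intervals. Pull these intervals apart, so that the latent space becomes a union $X\subset\mathbb R$ of disjoint closed intervals of total length one. Write $\partial W$ for the derivative in the first variable.

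**Definition 2 (Regular graphon).** A graphon $W:X^2\to(0,1)$ is *regular* if it is $C^2$, distinct points have distinct rows, and $\partial W(x,\cdot)\not\equiv0$ for every $x$.

Regularity is generic. It says that none of the secants
$$s_{xy}=(W_x-W_y)/(x-y),\qquad s_{xx}=\partial W(x,\cdot)$$
vanishes identically, which is an open condition by compactness. For any $C^2$ graphon, $W(x,y)+\theta xy$ violates it for at most one $\theta$. Indeed, if $s_{xy}(z)\equiv-\theta z$ and $s_{x'y'}(z)\equiv-\theta'z$, then by symmetry the mixed divided difference of $W$ equals both $-\theta$ and $-\theta'$.

Assume $\rho\to\rho_\infty\in[0,1]$, and define
$$I(x)=\int\frac{\partial W(x,y)^2}{W(x,y)(1-\rho_\infty W(x,y))}\,dy,\qquad
\sigma=\operatorname*{ess\,sup}_x\frac{|h'(x)|}{\sqrt{I(x)}},\qquad
\varepsilon_n=\sqrt{\frac{8\log n-2\log d}{d}} .$$
Here $dI(x)$ is, asymptotically, the Fisher information that the edges of a vertex carry about its position.

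**Theorem 1.** *Let $W$ be regular, let $d/\log n\to\infty$, and fix $\delta>0$.*

*(a) Every method, even a randomized one that knows $W$ and $\rho$, has $\operatorname{dist}\ge(\sigma-\delta)\varepsilon_n$ whp.*

*(b) Algorithm 1, which sees only the graph and runs in polynomial time, has $\operatorname{dist}\le(\sigma+\delta)\varepsilon_n$ whp.*

For $\rho=1$ the optimum is thus $(\sigma+o(1))\sqrt{6\log n/n}$. As an example of the constant, if $W(x,y)=w(x)w(y)$ with $w'>0$ and $\rho\to0$, then $\sigma^2=(\max w)^3/\int w$.

The term $-2\log d$ reflects the nature of trees. The estimated height of a vertex can be wrong by $\sigma\sqrt{2\log n/d}$. Two errors in opposite directions add, which suggests $8\log n$ under the root. But they add only if the two vertices have nearly the same height, and only about $n^2/\sqrt d$ pairs do.

**Logarithmic degrees and below.** Here smoothness plays no part. For nonnegative functions $f,g$, put
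$$\Phi_s(f,g)=\int\big(sf+(1-s)g-f^sg^{1-s}\big),\qquad \mathrm{CH}(f,g)=\sup_{0<s<1}\Phi_s(f,g).$$
This is the divergence of [8].

**Definition 3 (Distortion curve).** For $r\ge0$, let
$$D_W(r)=\operatorname{ess\,sup}\{h(x)-M(x,y):\ \mathrm{CH}(W_x,W_y)\le r\},$$
with value zero if these pairs form a null set.

**Definition 4 (Compact graphon).** A graphon is *compact* if, for every $\delta>0$, its points can be divided into finitely many measurable *cells* of positive measure, within each of which $\|W_x-W_y\|\le\delta$.

Piecewise Lipschitz graphons are compact. So are continuous kernels on compact metric spaces of any dimension, and many discontinuous kernels, such as $\mathbf 1\{|x-y|\le c\}$.

**Theorem 2.** *Let $1\le k=k_n\le n$, $\ell=\log(n/k)$ and $0\le r<\infty$.*

*(a) Let $W$ be any graphon. If $\liminf\ell/d>r$ and $0\le\varepsilon<D_W(r)$, then every method, even a randomized one that knows $W$ and $\rho$, has $\operatorname{dist}_k>\varepsilon$ whp.*

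*(b) For each $\gamma>0$ there is a slack $u>0$, depending only on $\gamma$, with the following property. If $W$ is compact and $\limsup\ell/d\le r$, then Algorithm 2 has $\operatorname{dist}_k\le D_W(r+\gamma)+o_P(1)$. The algorithm sees only the graph, $k$ and $u$, and runs in polynomial time.*

**Corollary 1.** *If $W$ is compact, $d\sim t\log n$, and $D_W$ is continuous at $1/t$, then the infimum of the merge distortions achievable whp is $D_W(1/t)$.*

Since $D_W$ is monotone, at most countably many $t$ are excluded. At lower degrees, Theorem 2 says that discarding a fraction $e^{-rd}$ of the vertices permits distortion $D_W(r)$ and no less, again at points of continuity. For regular graphons, Taylor expansion gives $D_W(r)=(\sigma+o(1))\sqrt{8r}$ as $r\to0$, with $\rho_\infty=0$. So the two theorems agree where they meet.

Compactness cannot be dropped.

**Claim 1.** *There is a graphon with $D_W(r)=0$ for some $r>0$ on which every method has $\operatorname{dist}\ge1/4$ whp, whatever $\rho$ is.*

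## 4 Optimal algorithms

Both algorithms begin in the same way. Let $\hat d$ be the largest power of two not exceeding half the average degree, and let $\eta=1/\log\log\log\hat d$. If $\hat d$ is too small for $\eta\in(0,1/10)$, return any tree. *Mask* each pair of vertices independently with probability $\eta$. Let $A_0$ and $A_1$ be the adjacency matrices of the masked and unmasked edges, and put $Y=A_0/\eta$.

Alon and Naor [16] give a deterministic polynomial-time algorithm which, given a matrix $E$, finds sets $U,V$ for which $|E(U,V)|$ is at least an absolute constant times its maximum. We use it as follows.

> **Partition$(S)$.** Restrict $Y$ to $S\times S$ and start from the trivial partition of $S$. Let $\Pi$ be the matrix that averages over classes, and apply [16] to $E=Y-\Pi Y\Pi$. If $|E(U,V)|>\eta|S|^2\hat d/n$, refine by $U$ and $V$ and repeat. Otherwise return the classes $V_1,\dots,V_K$.

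Every refinement is strict, so there are at most $n$ rounds.

The first algorithm learns a table of edge probabilities and then locates each vertex in it.

> **Algorithm 1 (Likelihood linkage).**
> 1. Let $S=[\lceil\eta n\rceil]$, $R=[n]\setminus S$ and $\tau=(\log n)^{1/4}\hat d^{-1/2}$. Run Partition$(S)$.
> 2. For $j\in R$, put $v_j=\big(nY(j,V_c)/(|S|\hat d)\big)_{c\le K}$ and $\Gamma_j=\{j'\in R:|v_j-v_{j'}|_1\le\tau\}$.
> 3. Call $a\in R$ a *landmark* if $|\Gamma_a|\ge\eta n\tau$. Let $\pi(j)$ be a landmark minimizing $|v_j-v_{\pi(j)}|_1$, with $\pi(a)=a$ for landmarks.
> 4. For landmarks $a,b$, put $\hat W_{ab}=Y(\Gamma_a,\Gamma_b)/(|\Gamma_a||\Gamma_b|)$.
> 5. For $i\in[n]$, let $R_i=\{j\in R\setminus\{i\}:ij\text{ is unmasked}\}$. Choose the landmark $a_i$ that maximizes the likelihood of $(A_{ij})_{j\in R_i}$ as independent Bernoulli variables with means $\hat W_{a_i\pi(j)}$.
> 6. Return the single linkage clustering of the similarities $U_{ij}=\hat W^*_{a_ia_j}$.

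At logarithmic degree a vertex cannot be located. The second algorithm keeps a list of plausible locations and gives each pair the *highest* similarity that the lists allow. The errors then all have the same sign, so they do not add. Write $\mathrm{KL}(f\|g)=\int(f\log(f/g)-f+g)$, using counting measure for vectors indexed by classes.

> **Algorithm 2 (Optimistic linkage).** The parameters are $k$ and $u\in(0,1/2)$.
> 1. Run Partition$([n])$ and put $\hat B=\Pi Y\Pi$. Draw $\lceil\eta^{-1/2}\rceil$ *landmarks* independently and uniformly from $[n]$.
> 2. For a vertex $i$ and a landmark $a$, put $N_{ic}=A_1(i,V_c)$ and $\theta_{ac}=\sum_{j\in V_c}(\hat B_{aj}+u\hat d/n)$.
> 3. Let $\mathcal L_i=\{a:\mathrm{KL}(N_i\|\theta_a)\le\log(n/k)+3u\hat d\}$.
> 4. Return the single linkage clustering of $U_{ij}=\max_{a\in\mathcal L_i,b\in\mathcal L_j}\hat B_{ab}$, where $\max\emptyset=-\infty$.

Of single linkage we need only that, for $j,l\ne i$,
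$$l\in\mathcal C(i,j)\ \Longrightarrow\ U^*_{il}\ge U^*_{ij}.\tag{1}$$

## 5 Discussion

To first order, the only obstacle to recovering the cluster tree in these models is uncertainty about the positions of individual vertices. Our results are asymptotic. The parameter $\eta$ was chosen to keep the proofs short, and we make no claim about practical performance.

Three questions remain. Theorem 2 does not decide what happens exactly at a jump of $D_W$. Theorem 1 concerns one-dimensional latent spaces, and in higher dimensions the cost of learning $W$ may enter the answer. Finally, we obtain sparsity by scaling edge probabilities, so the sparse exchangeable models mentioned in [1] are not covered.

## A Technical details

Throughout the appendix, $L=\log n$ and $\Delta(i,j)=\|W_{x_i}-W_{x_j}\|$. Note that
$$6L\le d\varepsilon_n^2\le8L,\qquad e^{d\varepsilon_n^2/4}=n^2d^{-1/2}.\tag{2}$$

**Claim 2.** *For any graphon:*

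*(a) Almost surely, $P_{ij}\le M_{ij}\le h(x_i)$ and $M_{ij}\ge\min(M_{il},M_{lj})$ for all $i,j,l$. Almost every $x$ with $h(x)>\lambda$ lies in a cluster at level $\lambda$.*

*(b) Given a finite partition into cells of positive measure, let $w(Q,Q')$ be the essential supremum of $W$ on $Q\times Q'$. Almost surely, $M_{ij}\le w^*(Q,Q')$ whenever $x_i\in Q$ and $x_j\in Q'$.*

*Proof.* We use the decomposition of a symmetric kernel $\kappa\ge0$ into irreducible components [17, 18]. It gives countably many disjoint sets of positive measure, outside whose squares $\kappa=0$ almost everywhere, and none of which splits into two non-null parts with $\kappa=0$ almost everywhere between them.

For $\kappa=\mathbf 1\{W\ge\lambda\}$, each component is connected at level $\lambda$ and so lies in a cluster. This gives $M\ge W$ almost everywhere, and the last statement of (a). If $h<\lambda'<\lambda$ on a non-null part of a cluster at level $\lambda$, then half of that part disconnects the cluster at level $\lambda'$. Hence $M\le h$. The ultrametric inequality follows from the disjointness of the clusters at each rational level.

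For (b), the case $Q=Q'$ follows from $M\le h$. Otherwise, take a cluster at level $\lambda$ that meets $Q$ in positive measure, and let $\lambda'<\lambda$. Let $G$ be the union of $Q$ and the cells reachable from it along weights at least $\lambda'$. Then $W<\lambda'$ almost everywhere on $G\times G^c$, so the cluster lies in $G$. Now let $\lambda,\lambda'$ range over the rationals. ∎

**Claim 3.** *Let $W$ be regular.*

*(a) A mergeon is given by $M(x,y)=\sup\min_pW(z_{p-1},z_p)$, where the supremum is over finite walks of positive length from $x$ to $y$ in $X$. It satisfies the ultrametric inequality and $M(x,y)\le h(x)$ everywhere. If $[x,y]\subset X$, then $M(x,y)\ge\min_{[x,y]}h$.*

*(b) The function $h$ is Lipschitz. For every $\delta>0$, $X$ splits into finitely many intervals on each of which the essential oscillation of $h'$ is at most $\delta$.*

*(c) The secants $s_{xy}$ are uniformly bounded and uniformly Lipschitz, and $\|s_{xy}\|\ge c$.*

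*Proof.* Claim 2(a), applied to an infinite and hence dense sample, shows that a mergeon is at least the stated supremum almost everywhere. Claim 2(b), applied to fine partitions, gives the reverse inequality. A walk through a maximizer of $W_x$ gives $M(x,y)\ge h(x)-C|x-y|$. Subdividing $[x,y]$ finely gives the last statement of (a).

On each interval of $X$, the function $h(x)+Cx^2$ is Lipschitz and is a supremum of convex functions. Its derivative is therefore monotone and bounded, which gives (b). For (c), use that $W$ is $C^2$ and that $\|s_{xy}\|$ is continuous and positive on the compact set $X^2$. ∎

**Claim 4.** *(a) There is a universal increasing function $\omega$ with $\omega(0+)=0$ such that $|\mathrm{CH}(f,g)-\mathrm{CH}(f',g')|\le\omega(\|f-f'\|+\|g-g'\|)$ for nonnegative functions of norm at most 2.*

*(b) For every $\nu\ge0$, $\mathrm{CH}(f,g)\le\max(\mathrm{KL}(\nu\|f),\mathrm{KL}(\nu\|g))$. For $0\le f,g\le1$ on a probability space, the infimum of this maximum over $\nu_s=f^sg^{1-s}$, $0<s<1$, equals $\mathrm{CH}(f,g)$.*

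*(c) Uniformly in $i,j$, we have $\|P_i-P_j\|=\Delta(i,j)+o_P(1)$ and $\mathrm{CH}(P_i,P_j)=\mathrm{CH}(W_{x_i},W_{x_j})+o_P(1)$. Here $[n]$ carries the uniform probability measure.*

*Proof.* The function $\Phi_s$ is concave in $s$ and lies in $[0,2]$. So restricting $s$ to $[\delta,1-\delta]$ changes the supremum by at most $4\delta$. On that range, Hölder's inequality gives $\int|f^s-f'^s|g^{1-s}\le\|f-f'\|^s\|g\|^{1-s}$, and similarly for $g$. This proves (a).

The inequality in (b) follows from the identity
$$s\,\mathrm{KL}(\nu\|f)+(1-s)\,\mathrm{KL}(\nu\|g)=\mathrm{KL}(\nu\|\nu_s)+\Phi_s .$$
Differentiation in $s$ gives $\mathrm{KL}(\nu_s\|f)=\Phi_s+(1-s)\Phi'_s$ and $\mathrm{KL}(\nu_s\|g)=\Phi_s-s\Phi'_s$. If the decreasing function $\Phi'_s$ has a zero, choose it. Otherwise let $s\to1$ if $\Phi'>0$, and $s\to0$ if $\Phi'<0$.

For (c), uniform continuity of the integrand reduces $s\in[\delta,1-\delta]$ to a finite grid. Condition on $x_i,x_j$, and apply Hoeffding's inequality and a union bound. ∎

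## B Lower bounds

### B.1 Erased vertices and traps

Fix $T\subset[n]$ with complement $O$. Let $(\xi,\zeta)$ be a random pair of points whose marginal densities are at most $1/\alpha$. Given $x_O$, let $\mathsf P_x$ be the law of the edges from a vertex at $x$ to $O$, and put
$$\operatorname{ov}(x,y)=\sum_z\min(\mathsf P_x(z),\mathsf P_y(z)).$$

Generate each $i\in T$ independently, as follows.

- With probability $\alpha$, draw a copy $(\xi_i,\zeta_i)$ of the pair, and let a fair coin choose $x_i$ between the two points. Independently of the coin, declare $i$ *erased* with probability $\operatorname{ov}(\xi_i,\zeta_i)$. If it is erased, draw its edges to $O$ from the normalized minimum of $\mathsf P_{\xi_i}$ and $\mathsf P_{\zeta_i}$. If not, draw them from the normalized remainder of $\mathsf P_{x_i}$.
- With the remaining probability, draw $x_i$ from the residual law that makes it uniform overall, and draw its edges from $\mathsf P_{x_i}$.

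This reproduces the model. Before the edges inside $T$ are drawn, the coins of the erased vertices are independent and fair, given all the other random choices.

An *$\varepsilon$-trap* is a triple $(v,p,q)$, with $v\in O$ and with $p\ne q$ erased, such that
$$M(x_v,\xi_p)-M(x_v,\zeta_q)>\varepsilon,\qquad M(x_v,\xi_q)-M(x_v,\zeta_p)>\varepsilon .$$
In any hierarchy, $q\in\mathcal C(v,p)$ or $p\in\mathcal C(v,q)$, since these two clusters are nested. So at least one of the four outcomes of the two coins gives distortion above $\varepsilon$ on $\{v,p,q\}$. We then say that the trap *springs*.

### B.2 Proof of Theorem 1(a)

Assume $\sigma>0$ and fix a small $\delta$. By Claim 3(b), after a reflection if necessary, there are an interval $J$ and a constant $I_0$ such that $I\le I_0$ and $h'\ge(1-\delta)\sigma\sqrt{I_0}$ almost everywhere on $J$. Put $t=(1-\delta)\varepsilon_n/\sqrt{I_0}$. Let $\xi$ be uniform on the middle third of $J$, let $\zeta=\xi-t$, and take $|T|=\lfloor n/L^2\rfloor$.

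*The overlap.* Under $\mathsf Q=\mathsf P_{x-t/2}$, each of $\log(\mathsf Q/\mathsf P_x)$ and $\log(\mathsf Q/\mathsf P_{x-t})$ has mean $(1+o(1))\,dI(x)t^2/8$ and variance $O(L)$. This holds whp, uniformly in $x$, by Taylor expansion and the uniform law of large numbers. By Chebyshev's inequality, both are at most $((1-\delta)^2+o(1))\,d\varepsilon_n^2/8$ on an event of $\mathsf Q$-probability at least $1/2$. By (2),
$$\operatorname{ov}(x,x-t)\ge(n^2d^{-1/2})^{-(1-\delta)/2}.$$

*The traps.* Take $m\asymp1/t$ disjoint windows of length $\delta t$ in the middle third. A given $i\in T$ is erased with $\xi_i$ in a given window with probability at least $p_n=ct(n^2d^{-1/2})^{-(1-\delta)/2}$. We have $m\to\infty$ and
$$m(|T|p_n)^2\ge cL^{-4}(n^2d^{-1/2})^{\delta}\to\infty .$$
Inspect only a Poisson$(|T|/2)$ number of the vertices of $T$, which is possible whp. The window counts are then independent, and each is at least two with probability at least $c\min(1,(|T|p_n)^2)$. So for any fixed $g$, whp there are $g$ windows that each contain two erased vertices.

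Choose $v\in O$ in the top third of $J$. By Claim 3(a), $M(x_v,x)=h(x)$ for every $x\in J$ below $x_v$. Each of the $g$ pairs therefore forms an $\varepsilon$-trap with $v$, for any $\varepsilon<(1-\delta)^3\sigma\varepsilon_n$.

*The edges inside $T$.* Condition on everything except these edges and the $2g$ coins. Changing the coins changes at most $2g|T|$ edge probabilities, each by $O(\rho t)$. The resulting relative entropy is $O(g|T|\rho t^2)=O(g/L)$. By Pinsker's inequality, the graph is independent of these coins up to $o(1)$ in total variation. So the probability that no trap springs is at most $(3/4)^g+o(1)$. Since $g$ and $\delta$ are arbitrary, the result follows. ∎

### B.3 Proof of Theorem 2(a)

Fix $r<r_1<r_2<\liminf\ell/d$. Then $d=O(L)$, so $\rho\to0$.

A non-null set of pairs has $\mathrm{CH}(W_x,W_y)\le r$ and $h(x)>M(x,y)+\varepsilon$. Insert a rational $\lambda$ between the two sides of the second inequality and use Claim 2(a). By countability, we obtain a cluster $G$ at level $\lambda$, a cluster $G'\supset G$ at level $\lambda-\varepsilon$, and a set $E\subset G\times(G')^c$ of measure $\alpha>0$ on which $\mathrm{CH}\le r$. Let $(\xi,\zeta)$ be uniform on $E$, and take $|T|=\lfloor n/d^2\rfloor$.

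*The overlap.* Fix $(x,y)\in E$. Claim 4(b) gives $\nu=W_x^sW_y^{1-s}$ with both divergences below $r_1$. Let $\mathsf Q$ be the product of the Bernoulli laws with means $\rho\nu(x_j)$, $j\in O$.

Draw $x_O$, and then draw edges from $\mathsf Q$. The terms of $\log(\mathsf Q/\mathsf P_x)$ are independent, with mean $\rho\,\mathrm{KL}(\nu\|W_x)+O(\rho^2)$. Their second moments are $O(\rho)$, because $\nu\log^2(\nu/W_x)$ is bounded. The same holds for $y$. So whp both log ratios are at most $r_1d$, and hence $\operatorname{ov}(x,y)\ge e^{-r_2d}$ whp. By Fubini's theorem and bounded convergence, whp this holds for at least half of $E$.

*The edges inside $T$.* Generate them by marking each pair with probability $\rho$, and keeping a marked pair $ij$ with probability $P_{ij}$. Whp at least half of $T$ lies in no marked pair. Whp the number of erased vertices among these is at least
$$cnd^{-2}e^{-r_2d}=ck\,d^{-2}e^{\ell-r_2d}\gg k .$$
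The graph does not depend on their coins.

Pair these vertices, and give each pair its own $v\in O$ with $x_v\in G$. There are enough such $v$ whp. We obtain $\gg k$ disjoint $\varepsilon$-traps, which spring independently, each with probability at least $1/4$. Whp at least $k$ of them spring, and omitting fewer than $k$ vertices leaves one of these intact. ∎

### B.4 Proof of Claim 1

Split $[0,1]$ into quarters $K_1,K_2,F_1,F_2$. On each $K_s$, take independent fair signs $r_1,r_2,\dots$. On each $F_s$, take an index $m(x)\in\mathbb N$ with law proportional to $m^{-2}$. Put $W=3/4$ on $K_s^2$, put $W(x,y)=W(y,x)=1/2+r_{m(x)}(y)/4$ on $F_s\times K_s$, and put $W=1/2$ elsewhere.

Then $h\equiv3/4$, and the two clusters $K_s\cup F_s$ merge at level $1/2$. Rows from different clusters differ by $1/4$ on $K_1$, so their divergence is bounded below. Thus $D_W(r)=0$ for small $r$.

Of order $n^{1/3}$ vertices have index above $n^{2/3}$, and the expected number of pairs of them with equal indices is $O(1)$. Consider a vertex whose index is unique in the sample. Each of its signs affects just one pair, so its edges are independent Bernoulli$(\rho/2)$ variables, whether it lies in $F_1$ or $F_2$. These memberships therefore act as the coins of erased vertices. With $x_v\in K_1$ they give a diverging number of traps with gap $1/4$, and one springs whp. ∎

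## C The pilot partition

The average degree is $(1+o_P(1))\,d\iint W$. So whp $\hat d$ takes one of at most three deterministic values in $[cd,d]$. By a union bound, we may analyze both algorithms with $\hat d$ fixed in advance at such a value. Whp every vertex lies in at most $2\eta n$ masked pairs.

For a matrix on $S\times S$, put $\|E\|_\square=|S|^{-2}\max_{U,V}|E(U,V)|$.

**Claim 5.** *Let $W$ be compact, and let $S=[n]$ or $S=[\lceil\eta n\rceil]$. Restrict all matrices to $S$, and put $B=\Pi P\Pi$ for the output of Partition$(S)$. For each fixed $\delta>0$, whp:*

*(a) $\|Y/\rho-P\|_\square\le d^{-1/3}$, $\|P-B\|_\square\le C\eta$, and $K\le(\log d)^{o(1)}$.*

*(b) Apart from at most $C_\delta\eta|S|$ exceptional vertices, any two vertices of a class have $\Delta\le\delta$.*

*Proof.* By Bernstein's inequality, the first bound fails with probability at most $2\cdot4^{|S|}\exp(-d^{-2/3}\eta\rho|S|^2/6)$, which tends to zero.

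Averaging contracts the cut norm. So at every round, $(Y-\Pi Y\Pi)/\rho$ is within $2d^{-1/3}=o(\eta)$ of $P-\Pi P\Pi$. The stopping rule now gives the second bound. By Pythagoras and Cauchy–Schwarz, each refinement increases the mean square of the entries of $\Pi P\Pi$ by at least $c\eta^2$. That mean square is at most one, so $K\le4^{C/\eta^2}=(\log d)^{o(1)}$.

For (b), take cells of diameter $\delta$ and one representative vertex in each. For representatives $q,q'$, let $\chi^{qq'}=\operatorname{sign}(P_q-P_{q'})$. Using normalized inner products, call $i$ exceptional if $|\langle P_i-B_i,\chi^{qq'}\rangle|>\delta$ for some $q,q'$. The average over $i$ of each such quantity is at most $4\|P-B\|_\square$, which bounds the number of exceptions.

Let $i,i'$ be non-exceptional classmates with representatives $q,q'$. Since $B_i=B_{i'}$, Claim 4(c) on $S$ gives
$$\|P_q-P_{q'}\|=\langle P_q-P_{q'},\chi^{qq'}\rangle\le4\delta+o(1).$$
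Hence $\Delta(i,i')\le7\delta$. Rescale $\delta$. ∎

## D Likelihood linkage

Here $W$ is regular and $d\gg L$. We have $K,\eta^{-1}\le L^{o(1)}$ and $n\tau^2\ge d\tau^2\ge L^{1/2}$. Put $\beta=\tau/\eta^2$, so that $\beta=o(\varepsilon_n)$. We freely use the fact that sample averages converge uniformly over bounded, uniformly Lipschitz families of functions.

### D.1 Claims

**Claim 6.** *Whp there are points $z_a\in X$, one for each landmark, that are $C\tau$-dense in $X$ and satisfy*
$$\max_{a,b}|\hat W_{ab}/\rho-W(z_a,z_b)|\le\beta,\qquad \frac1n\sum_{j\in R}(z_{\pi(j)}-x_j)^2\le C\tau^2 .$$

Put $y_i=z_{a_i}$, and define
$$\varphi_{ij}=\frac{\partial W(x_i,x_j)}{P_{ij}(1-\rho P_{ij})},\qquad Z_i=\frac1{\sqrt{dI(x_i)}}\sum_{j\in R_i}(A_{ij}-\rho P_{ij})\varphi_{ij}.$$
Given the positions and the mask, the terms of $Z_i$ are independent, centered and $O(d^{-1/2})$. Whp the conditional variances of the $Z_i$ are $1+o(1)$, uniformly. Two of these sums share at most one pair, so their covariance is $O(1/d)$. On this event, Bernstein's inequality gives, for $s=O(\sqrt L)$ and $p\ne q$,
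$$\Pr(|Z_i|>s)\le2e^{-(1-o(1))s^2/2},\qquad\Pr(|Z_p|+|Z_q|>s)\le4e^{-(1-o(1))s^2/4}.\tag{3}$$
In particular, $\max_i|Z_i|\le\sqrt{3L}$ whp.

**Claim 7.** *Whp, uniformly in $i$, $|y_i-x_i|\le|Z_i|/\sqrt{dI(x_i)}+o(\varepsilon_n)$.*

### D.2 Proofs

*Proof of Claim 6.* Condition on the positions and on $A_0$ inside $S$. The $v_j$ are then independent, with means $\psi(x_j)$, where
$$\psi(x)_c=\frac d{\hat d|S|}\sum_{l\in V_c}W(x,x_l).$$
Viewing $s_{xy}$ as a vector on $S$, we have $|\psi(x)-\psi(y)|_1=(d/\hat d)\,|x-y|\,\|\Pi s_{xy}\|$. By Claims 3(c) and 5(b), non-exceptional classmates have positions within $C\delta$ of each other. So $\|s_{xy}-\Pi s_{xy}\|\le C\delta+o(1)$, uniformly in $x,y$. Taking $\delta$ small gives
$$|\psi(x)-\psi(y)|_1\asymp|x-y| .$$

Bernstein's inequality and a union bound over sign vectors give
$$\Pr(|v_j-\psi(x_j)|_1>t)\le2^K\exp(-c\eta^2d\min(t,t^2)).$$
So whp all these errors are at most $\tau L$. Call $j$ a *stray* if its error exceeds $\tau/4$. This has probability at most $\exp(-L^{1/3})$.

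Cut $X$ into windows of length $\asymp\tau$, short enough that $\psi$ varies by at most $\tau/2$ on each. Since $n\tau\ge\sqrt n$, whp every window contains $\asymp n\tau$ vertices of $R$, of which a fraction at most $L^{-10}$ are strays. Non-strays in one window have embeddings within $\tau$ of each other. So every non-stray is a landmark.

Let $a$ be any landmark. The positions of the members of $\Gamma_a$ lie within $C\tau L$ of $x_a$, so they meet $O(L)$ windows. Since $|\Gamma_a|\ge\eta n\tau$, a fraction at most $L^{-8}$ of these members are strays. Let $z_a$ be the position of a non-stray member, choosing $a$ itself when possible. All non-stray members lie within $C\tau$ of $z_a$. Hence the mean of $|x_j-z_a|$ over $\Gamma_a$ is at most $C\tau$.

Every window contains some $z_a$, which gives the density statement. We have $z_{\pi(j)}=x_j$ for non-strays. For a stray $j$, a non-stray in its window has an embedding within $2\tau L$ of $v_j$, so $|z_{\pi(j)}-x_j|\le C\tau L$. This gives the mean square bound.

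Finally, the entries of $A_0$ inside $R$ have not been used so far. The conditional mean of $\hat W_{ab}/\rho$ is $W(z_a,z_b)+O(\tau+1/(\eta n\tau))$, where the second error term accounts for the diagonal and is $O(\tau)$. Also $\eta\rho|\Gamma_a||\Gamma_b|\ge\eta^3nL^{1/2}$. By Bernstein's inequality, whp all deviations from these means are at most $C\eta^{-3/2}L^{1/4}n^{-1/2}=o(\beta)$. ∎

*Proof of Claim 7.* Condition on the positions, the mask and $A_0$. Fix $i$ and a landmark $a$. Put $t=z_a-x_i$, $p_j=\rho P_{ij}$ and $q_j=\hat W_{a\pi(j)}$. Both $p_j/\rho$ and $q_j/\rho$ lie in $[c,1-c]$. Up to a term that does not depend on $a$, the log-likelihood is
$$\Lambda(a)=\sum_{j\in R_i}(A_{ij}-p_j)g_j-\sum_{j\in R_i}\mathrm{kl}(p_j\|q_j),\qquad g_j=\operatorname{logit}q_j-\operatorname{logit}p_j,$$
where $\mathrm{kl}$ is the Bernoulli divergence. We have $|g_j|\le C|q_j-p_j|/\rho$ and $\mathrm{kl}(p_j\|q_j)\asymp(q_j-p_j)^2/\rho$. Also $|R_i|\ge(1-4\eta)n$.

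*Distant landmarks.* Suppose $|t|\ge H\varepsilon_n$, where $H$ is a large constant. By Claims 3(c) and 6, the mean square of $(q_j-p_j)/\rho$ over $R_i$ is $\asymp t^2$. Bernstein's inequality gives $\Lambda(a)\le-cdt^2\le-cL$, except with probability $e^{-cdt^2}\le n^{-3}$.

*Nearby landmarks.* Suppose $|t|\le H\varepsilon_n$. By Claim 6,
$$(q_j-p_j)/\rho=t\,\partial W(x_i,x_j)+e_j,$$
where $e_j$ is bounded and has mean square $O(t^4+\beta^2)=o(\varepsilon_n^2)$. By Taylor expansion, the second sum in $\Lambda(a)$ is $dI(x_i)t^2/2+o(L)$. Likewise $g'_j=g_j-t\varphi_{ij}$ is bounded and has mean square $o(\varepsilon_n^2)$. So for every fixed real $\kappa$,
$$\log\mathbb E\exp\Big(\kappa\sum_j(A_{ij}-p_j)g'_j\Big)\le C_\kappa\rho\sum_j(g'_j)^2=o(L).$$
Taking $\kappa=\pm4/\delta$ shows that the sum in the exponent exceeds $\delta L$ in absolute value with probability at most $n^{-3}$. A union bound over $i$ and $a$ gives, whp and uniformly,
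$$\Lambda(a)=\tfrac12dI(x_i)\big(\hat t^{\,2}-(t-\hat t)^2\big)+o(L),\qquad\hat t=Z_i/\sqrt{dI(x_i)} .$$

Choose $H$ so large that $|\hat t|\le H\varepsilon_n/2$ whp. A landmark within $C\tau$ of $x_i$ has $\Lambda=o(L)$, so $a_i$ is nearby. Let $x_i+t_0$ be the projection of $x_i+\hat t$ onto the interval of $X$ containing $x_i$. Compare $a_i$ with a landmark within $C\tau$ of that point. For $t=y_i-x_i$ we get
$$(t-t_0)^2\le(t-\hat t)^2-(t_0-\hat t)^2\le o(\varepsilon_n^2).$$
Since $|t_0|\le|\hat t|$, the claim follows. ∎

*Proof of Theorem 1(b).* By Claims 3(a) and 6, $\hat W^*_{ab}/\rho=M(z_a,z_b)+O(\beta)$. Since $\hat W^*$ satisfies the ultrametric inequality, $U^*_{ij}/\rho=M(y_i,y_j)+o(\varepsilon_n)$.

Let $J_i$ be the interval between $x_i$ and $y_i$. It has length at most $H\varepsilon_n$, so it lies in $X$. Let $o_i$ be the length of $h(J_i)$. By Claim 7 and (2),
$$o_i\le\sigma|Z_i|/\sqrt d+o(\varepsilon_n)\le(\sigma/\sqrt2+o(1))\varepsilon_n.\tag{4}$$

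Suppose that $l\in\mathcal C(i,j)$, and that $\lambda=M_{ij}$ and $\mu=M_{il}$ satisfy $\lambda-\mu>(\sigma+\delta)\varepsilon_n$. Put $\lambda'=M(y_i,y_j)$ and $\mu'=M(y_i,y_l)$. By (1), $\mu'\ge\lambda'-o(\varepsilon_n)$, so
$$\lambda-\mu\le(\lambda-\lambda')_++(\mu'-\mu)_++o(\varepsilon_n).$$
If $\lambda'<\lambda$, the ultrametric inequality gives $p\in\{i,j\}$ with $M(x_p,y_p)\le\lambda'$. Also $h(x_p)\ge\lambda$. By Claim 3(a), $[\lambda',\lambda]\subset h(J_p)$. In the same way, if $\mu<\mu'$, then $[\mu,\mu']\subset h(J_q)$ for some $q\in\{i,l\}$.

By (4), this is impossible when $\sigma=0$. When $\sigma>0$, both cases must occur and $p\ne q$, since otherwise $\lambda-\mu\le\max_io_i+o(\varepsilon_n)$. Thus, for a constant $\delta'>0$,
$$|Z_p|+|Z_q|>(1+\delta')\sqrt d\,\varepsilon_n,\qquad|h(x_p)-h(x_q)|\le C\varepsilon_n,\qquad o_q\ge\sigma\varepsilon_n/4 .$$

Apply Claim 3(b) with oscillation $\sigma/(8H)$. Call one of its intervals *steep* if $h$ is monotone on it with $|h'|\ge\sigma/(8H)$. The bound on $o_q$ forces $J_q$ to meet a steep interval. So $x_q$ lies within $H\varepsilon_n$ of a steep interval, and its height is within $C\varepsilon_n$ of $h(x_p)$. Given $x_p$, such points have measure $O(\varepsilon_n)$.

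By (2) and (3), the probability that such a pair $p,q$ exists is at most
$$o(1)+Cn^2\varepsilon_n\,(n^2d^{-1/2})^{-(1+\delta')}\le o(1)+C\sqrt L\,n^{-3\delta'/2}\to0 .\qquad∎$$

## E Optimistic linkage

Here $W$ is compact and $\limsup\ell/d\le r$.

### E.1 Claims

**Claim 8.** *Fix $\delta>0$ and a finite partition into cells. Whp:*

*(a) $\|\hat B_a/\rho-P_a\|\le\delta$ for every landmark $a$.*

*(b) For all landmarks $a,b$, there are vertices $i,j$ with $\Delta(i,a),\Delta(j,b)\le\delta$ and $P_{ij}\ge\hat B_{ab}/\rho-\delta$.*

*(c) For all cells $Q,Q'$, there are landmarks with $x_a\in Q$, $x_b\in Q'$ and $\hat B_{ab}/\rho\ge w(Q,Q')-\delta$.*

Call a vertex $i$ *good* if $\mathcal L_i$ contains every landmark $a$ with $\Delta(i,a)\le\delta$.

**Claim 9.** *Fix $u$. For every sufficiently small $\delta$, whp at most $ke^{-cd}$ vertices are not good, where $c>0$ depends on $u$ and $W$.*

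### E.2 Proofs

*Proof of Claim 8.* It suffices to prove the statements with a constant multiple of $\delta$. Let $V(a)$ be the class of $a$. For a uniform vertex $a$, each of the following has probability $O_\delta(\eta)$: that $a$ is exceptional, that more than a fraction $\delta$ of $V(a)$ is exceptional, and that $|V(a)|<\eta n/K$. There are only $\lceil\eta^{-1/2}\rceil$ landmarks, so whp none of these happens to any of them.

By Claim 5(a), $|\hat B_{ij}/\rho-B_{ij}|\le d^{-1/3}n^2/(|V(i)||V(j)|)$. So for landmarks, both $\|\hat B_a/\rho-B_a\|$ and $|\hat B_{ab}/\rho-B_{ab}|$ are at most $d^{-1/3}K^2/\eta^2=o(1)$. We may therefore work with $B$. Part (b) follows because $B_{ab}$ is the average of $P$ over $V(a)\times V(b)$, and a fraction at least $1-2\delta$ of these pairs involve no exceptional vertex.

For (a), Claims 4(c) and 5(b) give $\|(\Pi P)_a-P_a\|\le2\delta+o(1)$. Now take cells of diameter $\delta$. The row $P_a$ is within $\delta+o(1)$ of the average row of $P$ over its cell. By the cut norm bound, that average is within $O_\delta(\eta)$ of the corresponding average for $B$, which is constant on classes. Since $\Pi$ contracts $\|\cdot\|$, we get $\|P_a\Pi-P_a\|\le2\delta+o(1)$. Hence $\|B_a-P_a\|\le4\delta+o(1)$.

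As $a$ is uniform and $\delta$ is arbitrary, the average of $|B_{ij}-P_{ij}|$ tends to zero in probability. So whp a fraction bounded away from zero of all pairs have $x_i\in Q$, $x_j\in Q'$ and $B_{ij}\ge w(Q,Q')-\delta$. The landmarks supply a diverging number of independent uniform pairs, which proves (c). ∎

*Proof of Claim 9.* Condition on the positions, the mask, $A_0$ and the landmarks. Fix $i,a$ with $\Delta(i,a)\le\delta$. Write $N=N_i$, $\theta=\theta_a$ and $\mu=\mathbb EN$. The $N_c$ are independent sums of independent Bernoulli variables. Claims 4(c) and 8(a) give $\sum_c|\mu_c-\hat B(a,V_c)|\le3\delta d$. Also $\mu_c/\theta_c\le d/(u\hat d)\le H$, for a constant $H$ that does not depend on $\delta$. Decompose
$$\mathrm{KL}(N\|\theta)=\mathrm{KL}(N\|\mu)+\sum_cN_c\log\frac{\mu_c}{\theta_c}+\sum_c(\theta_c-\mu_c).$$
For small $\delta$, the last term is at most $\frac32u\hat d$.

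For the first term, Chernoff's bound gives $\Pr(\mathrm{KL}(N_c\|\mu_c)>s)\le2e^{-s}$. So $\mathbb E\exp((1-1/d)\,\mathrm{KL}(N\|\mu))\le(2d)^K=e^{o(d)}$. Since $\ell=O(d)$,
$$\Pr\big(\mathrm{KL}(N\|\mu)>\ell+u\hat d/2\big)\le e^{-\ell-u\hat d/2+o(d)} .$$

Call the middle term $F$. For $\kappa\ge1$,
$$\log\mathbb Ee^{\kappa F}\le\sum_c\mu_c\big((\mu_c/\theta_c)^\kappa-1\big)\le\kappa H^\kappa\sum_c(\mu_c-\theta_c)_+\le3\kappa H^\kappa\delta d .$$
Choose a constant $\kappa$ with $\kappa u\hat d\ge(r+3)d$, and then choose $\delta$ with $3\kappa H^\kappa\delta\le1$. We get $\Pr(F>u\hat d)\le e^{-\ell-d}$.

The three thresholds add up to $\ell+3u\hat d$. After a union bound over the landmarks, $i$ fails to be good with probability at most $(k/n)e^{-2cd}$, for some $c>0$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2(b).* Choose $u$ with $3u+\omega(4u)<\gamma$, and put $D=D_W(r+\gamma)$. Let $\delta\le u/3$ be small enough for Claim 9, and take cells of diameter $\delta$. Whp fewer than $k$ vertices are not good, and every cell contains a good vertex and a landmark.

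Call vertices $p,q$ *linked* if some list contains landmarks $a,b$ with $\Delta(p,a),\Delta(q,b)\le\delta$. The list need not belong to a good vertex. By Claim 4(b) and homogeneity,
$$\mathrm{CH}\big(\hat B_a/\rho+u\hat d/d,\ \hat B_b/\rho+u\hat d/d\big)=\mathrm{CH}(\theta_a,\theta_b)/d\le r+3u+o(1).$$
The two vectors on the left are within $2u$ of $P_p$ and $P_q$ respectively. So Claim 4 gives $\mathrm{CH}(W_{x_p},W_{x_q})\le r+\gamma$. By the definition of $D$, linked vertices satisfy
$$M_{pq}\ge\max(h(x_p),h(x_q))-D.\tag{5}$$

We show that for distinct good vertices $i,j$,
$$M_{ij}-\delta\le U^*_{ij}/\rho\le M_{ij}+D+\delta.\tag{6}$$

For the first inequality, Claim 2(b) gives a walk of cells from $x_i$ to $x_j$ with all weights at least $M_{ij}$. Choose a good vertex in each cell, starting with $i$ and ending with $j$. Each of their lists contains all the landmarks of the corresponding cell. By Claim 8(c), consecutive vertices have $U/\rho\ge M_{ij}-\delta$.

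For the second, take a walk $i=v_0,\dots,v_m=j$ along which $U\ge\rho\lambda$. For each step there are $a_s\in\mathcal L_{v_{s-1}}$ and $b_s\in\mathcal L_{v_s}$ with $\hat B_{a_sb_s}\ge\rho\lambda$. Claim 8(b) gives vertices $p_s,q_s$, within $\delta$ of these landmarks, with $P_{p_sq_s}\ge\lambda-\delta$. By Claim 2(a), their merge height and both their heights are at least $\lambda-\delta$.

The pairs $(i,p_1)$, $(q_s,p_{s+1})$ and $(q_m,j)$ are linked. By (5), every step of the walk
$$i,\ p_1,\ q_1,\ p_2,\ \dots,\ q_m,\ j$$
has merge height at least $\lambda-\delta-D$. The ultrametric inequality gives $M_{ij}\ge\lambda-\delta-D$, which proves (6).

By (1) and (6), the distortion on the good vertices is at most $D+2\delta$. The algorithm does not depend on $\delta$, which can be taken arbitrarily small. ∎
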